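# Convergence of a modified Newton-GMRES algorithm under a one-point relative error condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local convergence of Newton-GMRES with finite differences. We assume only that $\|F(u)-J(u-u_*)\|\le a\|J(u-u_*)\|$ near the root $u_*$, for some unknown non-singular matrix $J$ and some $a<1$. The map $F$ may be discontinuous, and the usual algorithm may stagnate. We generate the Krylov basis by a space dilation of parameter $\mu\in(a,1)$, adapt the increments, and penalize the least squares problem. With exact linear algebra, the resulting algorithm converges locally, and its inner residual is $O(\mu^k)$ after $k$ evaluations of $F$. The condition $a<1$ cannot be relaxed.

When $a\in(0,1)$ is fixed, the condition holds on $\mathbb R^n$, $\|J\|\le1$ and $\|J^{-1}\|\le\kappa$ with $\kappa\ge2$, the algorithm reduces $\|J(u-u_*)\|$ by a factor $\theta\le1/2$ in $O(n\ln\kappa+\ln(1/\theta))$ evaluations. This order is optimal among deterministic methods if $\kappa$ is large and $n\ge\max(2,\ln\ln\kappa)$.

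**Key-words:** convergence, finite differences, GMRES, Newton, relative errors, space dilation.

## 1 Introduction

Large nonlinear systems

$$F(u)=0,\qquad u\in\mathbb R^n,\quad F(u)\in\mathbb R^n, \tag{1}$$

are often known only through a program which evaluates $F$. A usual approach combines Newton's method with GMRES [SS86], each product by the Jacobian $F'$ being replaced by a finite difference. We write $F_i=F(u_i)$.

**Algorithm (Newton-GMRES)**

> $u_0$ given. For $i=0,1,\dots$
>
> Solve $F'(u_i)\delta(i)=-F_i$ by GMRES with finite differences and tolerance $\varepsilon_i$
>
> $u_{i+1}=u_i+\delta(i)$

Norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $N(u_*,r)$ is an open ball. The classical assumption is

**(H)** $F(u_*)=0$, $\|F'(u_*)^{-1}\|\le\beta$, and $F'$ is $\gamma$-Lipschitz on $N(u_*,r)$.

Following Brown [Bro87], Choquet and Erhel [CE93, Proposition 5.1 and Theorem 5.1] show under (H) that each step halves the error in $N(u_*,\eta)$. They require $\beta(\gamma\eta+2M\theta_i)\le1/2$, where $M$ bounds $\|F'\|$. Restarted GMRES is assumed to reach the tolerance $\theta_i\|F_i\|/3$. The increments are at most $2\theta_i\|F_i\|/(3\gamma\eta\sqrt K)$, where $K$ is the Krylov dimension.

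Some of these restrictions are known to be removable. With exact products, any relative tolerance bounded below one is sufficient [DES82]. A small fixed increment $\sigma$ acts as an $O(\sigma)$ increase of this tolerance [Kel95, Chapter 6]. For analytic $F$, a small fixed complex step allows quadratic convergence [Mit24].

These results rely on smoothness. The theory of inexact Krylov methods [SS03, GGL07] does not, but it requires the errors in the first products to be small compared with the least singular value, divided by the number of iterations or by $n$. For nonsmooth equations, the quasi-Newton results of [IK92] need a good initial matrix, and the secant methods of [PQS98] concern scalar or composite semismooth equations.

In this paper, we replace (H) by

**(R)** there are a matrix $J$ with $\|J^{-1}\|\le\beta$ and a number $a\in[0,1)$ such that

$$\|F(u)-J(u-u_*)\|\le a\,\|J(u-u_*)\|\qquad\text{for all }u\in N(u_*,r).$$

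This is a one-point form of Campanato's nearness condition [Cam94]. It holds for small $r$ if $F$ has a non-singular derivative at the root. It remains true, for small $r$, if the values of such a map are perturbed by arbitrary relative errors bounded by a constant less than one.

If $J$ were known, the chord iteration $u_{i+1}=u_i-J^{-1}F_i$ would converge with factor $a$. We show that a variant of Newton-GMRES attains any factor $\mu\in(a,1)$ per evaluation without an approximation of $J$. The admissible values of $a$ depend neither on $n$ nor on the condition number. We know of no earlier result of this kind.

Section 2 shows that the usual algorithm fails under (R), and section 3 describes the modification. Section 4 bounds the inner residuals. The main result is proved in section 5, and section 6 gives lower bounds.

## 2 GMRES

In this section, we recall the inner algorithm at a point $u$ where $f=F(u)\ne0$. With a zero initial guess, inexact-GMRES sets $s_1=-f/\|f\|$ and computes

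$$q_k=\frac{F(u+\sigma_ks_k)-f}{\sigma_k},\qquad\sigma_k>0. \tag{2}$$

The vector $s_{k+1}$ is obtained by orthonormalizing $q_k$ against $s_1,\dots,s_k$, so that

$$s_k\in\operatorname{span}(f,q_1,\dots,q_{k-1}). \tag{3}$$

The correction is $\delta=\sum_jy_js_j$, where $y$ minimizes $\|f+\sum_jy_jq_j\|$.

**Proposition 2.1** *Let $0<a<1$. The map $F(x,y)=(2a\max(x,y),\,x-y)$ satisfies (R) on $\mathbb R^2$ with $u_*=0$. At any point $u=(c,c)$ with $c>0$, and for any positive increments, inexact-GMRES breaks down at its second iteration with residual $\|f\|$. The correction of least norm is zero, so restarting from it repeats the same cycle.*

**Proof.** With $J(x,y)=(a(x+y),x-y)$, we have $F(x,y)-J(x,y)=(a|x-y|,0)$, which gives (R). At $u$ we find $f=(2ac,0)$, $s_1=(-1,0)$, $q_1=s_2=(0,-1)$ and $q_2=(0,1)$. Both products are orthogonal to $f$. □

## 3 GMRES with space dilation

We keep (2) and (3), but we choose another basis. Each direction $s_k$ comes with a scalar $t_k\ge0$. When $t_k>0$, the pair $x_k=(s_k,t_k)\in\mathbb R^{n+1}$ represents the trial correction $\|f\|s_k/t_k$. A positive number divided by zero is read as $+\infty$.

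**Algorithm (dilated-GMRES)**

> given $\mu\in(0,1)$, a maximal displacement $\sigma>0$ and a tolerance $\varepsilon>0$,
>
> **(s1).** $p_0=f/\|f\|$, $x_0=(s_0,t_0)=(0,1)$, $B_0=[\,I_n\ \ p_0\,]$, $P_0=I_{n+1}$, $k=0$
>
> **(s2).** REPEAT $k=k+1$
>
> (a) choose $x_k=(s_k,t_k)$ with $B_{k-1}x_k=0$, $x_k^tP_{k-1}x_k=1$ and $t_k\ge0$
>
> (b) $\sigma_k=\min(\|f\|/t_k,\ \sigma/\|s_k\|)$, compute $q_k$ by (2), $p_k=q_k+t_kp_0$
>
> (c) $z_k=P_{k-1}x_k$, $\quad B_k=B_{k-1}+p_kz_k^t$, $\quad P_k=P_{k-1}-(1-\mu^2)z_kz_k^t$
>
> (d) $\rho_k=\min\{\varphi_k(y):\ \sum_{j=0}^ky_jt_j=\|f\|\}$
>
> UNTIL $\rho_k\le\varepsilon$
>
> **(s3).** take $y=y^{(k)}$ if $t_k>0$ and $\varphi_k(y^{(k)})\le\varepsilon$, and a minimizer in (d) otherwise; return $\delta=\sum_jy_js_j$

where

$$\varphi_k(y)=\Big\|\sum_{j=0}^ky_jp_j\Big\|+\frac{\mu}{1-\mu}\sum_{j=0}^k|y_j|\,\|p_j\|.$$

For $t_j>0$, the vector $y^{(j)}$ has the single nonzero entry $y_j=\|f\|/t_j$. It is feasible in (d), and

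$$\varphi_k(y^{(j)})=\frac{\|f\|\,\|p_j\|}{(1-\mu)\,t_j}. \tag{4}$$

The ingredients are classical. The update of $B_k$ is a Broyden update [BDM73] in homogeneous coordinates, and the update of $P_k$ is Shor's space dilation [Sho85]. The limit $\mu=0$ corresponds to the projected updates of [GS78]. Related variable metrics and weighted least squares appear in the secant methods of [Tho75, BC06]. The penalty is that of robust regression with columnwise errors [XCM10].

**Lemma 3.1** *Let $c=\mu^{-2}-1$. Each $P_k$ is positive definite, and $S_k=P_k^{-1}$ satisfies*

$$S_k=S_{k-1}+c\,x_kx_k^t,\qquad\det S_k=\mu^{-2k}. \tag{5}$$

*Steps (a) and (d) always have a solution.*

**Proof.** Assume that $P_{k-1}$ is positive definite. Since $B_{k-1}$ has more columns than rows, (a) has a solution. The Sherman-Morrison formula and $x_k^tP_{k-1}x_k=1$ give the first identity. Hence $S_k$ is positive definite and $\det S_k=(1+c)\det S_{k-1}$. Finally, (d) minimizes a seminorm over a nonempty affine subspace of finite dimension, so the minimum is attained. □

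The next result shows that we still have a GMRES algorithm.

**Proposition 3.1** *The directions satisfy (3), and for feasible $y$ the first term of $\varphi_k$ is $\|f+\sum_{j\ge1}y_jq_j\|$. If $F$ is affine with matrix $J$ and $s_1,\dots,s_k$ are independent, they span the Krylov subspace $\operatorname{span}(f,Jf,\dots,J^{k-1}f)$, and minimizing this term alone gives the GMRES iterate.*

**Proof.** The equation $B_{k-1}x_k=0$ reads

$$s_k=-t_kp_0-\sum_{j=1}^{k-1}(z_j^tx_k)\,p_j,$$

which gives (3). The second claim follows from $p_j=q_j+t_jp_0$ and the constraint in (d). If $F$ is affine then $q_j=Js_j$, and the last claim follows from (3) by induction. □

**Remark 3.1** The matrices $B_k$ and $P_k$ are represented by $O(k)$ vectors. It is not necessary to solve (d) exactly: all the results below hold for any feasible $y$ which is at least as good as the best $y^{(j)}$.

## 4 Inexact Jacobian

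We now compare the computed vectors with exact ones. Let $J$ satisfy $\|J^{-1}\|\le\beta$, and set

$$e=u-u_*,\qquad A=[\,J\ \ \ Je/\|f\|\,],\qquad g_j=Ax_j.$$

In subsection 4.1 we assume that, for some $b\in[0,\mu)$,

$$\|p_j-g_j\|\le b\,\|g_j\|\qquad(j=0,\dots,k). \tag{6}$$

In subsection 4.2 we derive (6) from (R), and then from (H).

### 4.1 Residual bounds

First, the stopping criterion is reliable.

**Proposition 4.1** *Under (6), if $y$ is feasible in (d) and $\delta=\sum_jy_js_j$, then $\|J(e+\delta)\|\le\varphi_k(y)$.*

**Proof.** We have $\sum_jy_jx_j=(\delta,\|f\|)$, hence $J(e+\delta)=\sum_jy_jg_j$. By (6), $\|g_j\|\le\|p_j\|/(1-b)$, so that $\|g_j-p_j\|\le\frac{\mu}{1-\mu}\|p_j\|$. The triangle inequality concludes the proof. □

Next, this criterion is met at a geometric rate. Let

$$\Gamma=\frac{\|J-I\|_F^2+2/(1-b)}{\mu^2-b^2},\qquad C=\frac{2\sqrt\Gamma}{1-\mu}\Big(1+\frac{\beta^2\Gamma}{n}\Big)^{n/2}. \tag{7}$$

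**Proposition 4.2** *Under (6), $\rho_k\le C\mu^k\|f\|$.*

**Proof.** The error of the model $B_j$, measured with $S_j$, does not increase, whereas $\det S_j$ grows geometrically. We show that this growth must take place in the last coordinate.

- Let $E_j=A-B_j$ and $\Phi_j=\operatorname{tr}(E_jS_jE_j^t)\ge0$. For $1\le j\le k$, put $S'=S_{j-1}-x_jx_j^t$. Since $S_{j-1}z_j=x_j$ and $x_j^tz_j=1$, we have $S'z_j=0$. Therefore $E_jS'E_j^t=E_{j-1}S'E_{j-1}^t$. Furthermore,

$$S_j=S'+\mu^{-2}x_jx_j^t,\qquad E_{j-1}x_j=g_j,\qquad E_jx_j=g_j-p_j.$$

Thus, by (6),

$$\Phi_j=\Phi_{j-1}-\|g_j\|^2+\mu^{-2}\|g_j-p_j\|^2\le\Phi_{j-1}-\Big(1-\frac{b^2}{\mu^2}\Big)\|g_j\|^2.$$

Summing, and using $\Phi_0=\|J-I\|_F^2+\|g_0-p_0\|^2$, we get

$$c\sum_{j=1}^k\|g_j\|^2\le\frac{1-\mu^2}{\mu^2-b^2}\big(\|J-I\|_F^2+b^2\|g_0\|^2\big).$$

Let $G=g_0g_0^t+c\sum_{j=1}^kg_jg_j^t$. Since $\|p_0\|=1$, we have $\|g_0\|\le1/(1-b)$, and so

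$$\operatorname{tr}G\le\frac{(1-\mu^2)\|J-I\|_F^2+\mu^2(1-b^2)\|g_0\|^2}{\mu^2-b^2}\le\Gamma. \tag{8}$$

- Let $L$ be the square matrix obtained by appending the row $(0,\dots,0,1)$ to $A$. Then $\det L=\det J$. By (5), the diagonal blocks of the positive definite matrix $LS_kL^t$ are

$$AS_kA^t=JJ^t+G\qquad\text{and}\qquad\omega=t_0^2+c\sum_{j=1}^kt_j^2.$$

Taking a Schur complement gives $\det(LS_kL^t)\le\omega\det(JJ^t+G)$. We divide by $(\det J)^2$ and apply the arithmetic-geometric mean inequality:

$$\mu^{-2k}\le\omega\det(I+J^{-1}GJ^{-t})\le\omega\Big(1+\frac{\beta^2\Gamma}n\Big)^n. \tag{9}$$

- Let $m$ be the minimum of $\|g_j\|/t_j$ over the indices $0\le j\le k$ with $t_j>0$. Then $m^2\omega\le\operatorname{tr}G$. By (8) and (9),

$$m\le\sqrt\Gamma\,(1+\beta^2\Gamma/n)^{n/2}\mu^k.$$

Since $\|p_j\|\le2\|g_j\|$, formula (4) gives $\rho_k\le2m\|f\|/(1-\mu)$. □

### 4.2 Error estimates

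Let $d(w)=F(w)-J(w-u_*)$. For $j=0$, condition (6) means $\|d(u)\|\le b\|Je\|$. For $j\ge1$, put $h=\sigma_js_j$ and $\lambda=\sigma_jt_j/\|f\|$. By step (b), $\|h\|\le\sigma$ and $0\le\lambda\le1$, and either $\lambda=1$ or $\|h\|=\sigma$. Since $\sigma_jp_j=F(u+h)-(1-\lambda)f$, we have

$$\sigma_jg_j=J(h+\lambda e),\qquad\sigma_j(p_j-g_j)=d(u+h)-(1-\lambda)d(u). \tag{10}$$

**Lemma 4.1** *Assume (R), $\beta\|Je\|\le\eta\le\sigma$ and $\eta+\sigma<r$. Then $F$ is evaluated only in $N(u_*,r)$, and (6) holds for every $k$ with $b=a(1+2\eta/\sigma)$.*

**Proof.** We have $\|e\|\le\eta$ and $\|e+h\|<r$. If $j=0$ or $\lambda=1$, (6) follows directly from (R). Otherwise $\|h\|=\sigma$, and

$$\beta\sigma_j\|g_j\|\ge\|h+\lambda e\|\ge(1-\lambda)\sigma.$$

Hence $(1-\lambda)\|Je\|\le(\eta/\sigma)\,\sigma_j\|g_j\|$. By (10) and (R),

$$\sigma_j\|p_j-g_j\|\le a\|J(h+e)\|+a(1-\lambda)\|Je\|\le a\sigma_j\|g_j\|+2a(1-\lambda)\|Je\|.$$

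The lemma follows. □

**Lemma 4.2** *Assume (H), $J=F'(u_*)$ and $\|e\|\le\sigma<r/2$. Then $F$ is evaluated only in $N(u_*,r)$, and (6) holds for every $k$ with $b=3\beta\gamma\sigma/2$.*

**Proof.** We have $\|d'(w)\|\le\gamma\|w-u_*\|$, hence $\|d(w)\|\le\gamma\|w-u_*\|^2/2$. Put $z=e+h$, so that $\|z\|\le2\sigma<r$. The cases $j=0$ and $\lambda=1$ follow from the bound on $d$.

Now let $\|h\|=\sigma$ and $X=\lambda\|z\|^2\le4\lambda\sigma^2$. Integrating $d'$ along the segment gives

$$\|d(u+h)-d(u)\|\le\gamma\sigma(\|e\|+\|z\|)/2\le3\gamma\sigma^2/2.$$

We write the error in (10) as $\lambda d(u+h)+(1-\lambda)(d(u+h)-d(u))$ and obtain

$$\sigma_j\|p_j-g_j\|\le\frac\gamma2\big(X+3(1-\lambda)\sigma^2\big)\le\frac{3\gamma\sigma}2\big(X+(1-\lambda)^2\sigma^2\big)^{1/2}.$$

The last inequality follows by squaring, since $X+6(1-\lambda)\sigma^2\le9\sigma^2$. On the other hand, $2z^th=\|z\|^2+\sigma^2-\|e\|^2\ge\|z\|^2$, so that

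$$\beta^2\sigma_j^2\|g_j\|^2\ge\|\lambda z+(1-\lambda)h\|^2\ge X+(1-\lambda)^2\sigma^2.\qquad\square$$

## 5 Newton convergence with inexact solutions of linear systems

We now place the inner solver in the Newton loop.

**Algorithm (Newton-dilated-GMRES)**

> $u_0$, $\mu$, $\sigma$ given. For $i=0,1,\dots$, as long as $F_i\ne0$,
>
> **(s1).** compute $\delta(i)$ by dilated-GMRES at $u_i$ with tolerance $\varepsilon_i=\theta_i\|F_i\|$
>
> **(s2).** $u_{i+1}=u_i+\delta(i)$

Under (R), $F_i=0$ implies $u_i=u_*$. Our main result is the following.

**Proposition 5.1** *Let $F:N(u_*,r)\to\mathbb R^n$ be any map satisfying (R). Let $a<\mu<1$, $0<\sigma<r$ and $0<\theta_i\le1/2$. For every $u_0$ close enough to $u_*$, each inner loop terminates and $(u_i)$ converges to $u_*$. The convergence is linear in the norm $\|J\cdot\|$. It is superlinear if $\theta_i\to0$, and quadratic if $\theta_i=O(\|F_i\|)$.*

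It follows from a quantitative statement, which also bounds the cost of each step.

**Theorem 5.1** *Under the assumptions of Proposition 5.1, let $\eta\in(0,\sigma]$ satisfy*

$$\eta+\sigma<r,\qquad b=a(1+2\eta/\sigma)<\mu, \tag{11}$$

*and let $C$ be given by (7). If $\beta\|J(u_0-u_*)\|\le\eta$, then the sequence is well defined and*

$$\|J(u_{i+1}-u_*)\|\le\varepsilon_i\le(1+a)\,\theta_i\,\|J(u_i-u_*)\|. \tag{12}$$

*Besides $F_i$, step $i$ uses at most*

$$K_i=\Big\lceil\frac{\ln(C/\theta_i)}{\ln(1/\mu)}\Big\rceil$$

*evaluations of $F$, all in $N(u_*,r)$.*

**Proof.** We argue by induction, assuming $\beta\|J(u_i-u_*)\|\le\eta$. Lemma 4.1 gives (6). By Proposition 4.2, the inner loop stops after at most $K_i$ iterations. Proposition 4.1 gives the first inequality of (12), and (R) gives the second. Since $(1+a)\theta_i<1$, the induction hypothesis holds at $u_{i+1}$. □

To prove Proposition 5.1, it remains to note that (11) holds for small $\eta$. The three rates are then read from (12). □

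These rates are counted in Newton steps, whose cost grows like $\ln(1/\theta_i)$. Apart from the shape of the set of starting points, the conditioning of $J$ affects only $C$. Moreover,

$$C\le\frac{2\sqrt\Gamma}{1-\mu}\exp(\beta^2\Gamma/2). \tag{13}$$

Thus, for fixed $b$ and $\mu$, the cost is bounded independently of $n$ when preconditioning keeps $\beta$ and $\|J-I\|_F$ bounded.

We now return to the assumptions of [CE93].

**Corollary 5.1** *Assume (H) and let $J=F'(u_*)$. Let $0<\sigma<r/2$ and $b=3\beta\gamma\sigma/2<\mu<1$. If $\|u_0-u_*\|\le\sigma$, $0<\theta_i\le1/2$ and $\beta\varepsilon_i\le\sigma$, then the sequence is well defined and converges to $u_*$, with $\|u_{i+1}-u_*\|\le\beta\varepsilon_i$. Step $i$ takes at most $K_i$ inner iterations.*

**Proof.** We repeat the induction with the hypothesis $\|u_i-u_*\|\le\sigma$, using Lemma 4.2. This gives (12) with $b$ in place of $a$, and $\|u_{i+1}-u_*\|\le\beta\varepsilon_i\le\sigma$. □

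Here $\sigma$ is fixed and does not depend on the Krylov dimension, and the termination of the inner solver is proved instead of assumed. If $r\ge4/(3\beta\gamma)$, every radius less than $2/(3\beta\gamma)$ is allowed, against $1/(2\beta\gamma)$ in [CE93].

Absolute errors can also be taken into account.

**Corollary 5.2** *In Theorem 5.1, assume also $\eta\le\sigma/2$, and replace the inequality in (R) by*

$$\|F(w)-J(w-u_*)\|\le a\max(\|J(w-u_*)\|,\nu),\qquad\nu>0.$$

*Then the conclusions hold as long as $\varepsilon_i\ge2\nu/(1-\mu)$. With $\theta_i=1/2$, the algorithm reaches an iterate such that $\|F_i\|<4\nu/(1-\mu)$.*

**Proof.** If $\|J(w-u_*)\|\le\nu$ then $\|F(w)\|\le2\nu$. At a step under consideration we have $\|F_i\|>4\nu$, so $\nu<\|Je\|\le\eta/\beta$. When $\|h\|=\sigma$, we get $\beta\|J(e+h)\|\ge\sigma-\eta>\beta\nu$.

The proof of Lemma 4.1 therefore applies to every product, except when $\lambda=1$ and $\|J(e+h)\|\le\nu$. At the first such product $k$, formula (4) gives

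$$\varphi_k(y^{(k)})=\frac{\|F(u_i+h)\|}{1-\mu}\le\varepsilon_i.$$

The loop then returns $\delta=h$, and $\|J(e+h)\|\le\nu\le\varepsilon_i$. If no such product occurs within $K_i$ iterations, the proof of Theorem 5.1 is unchanged. The last claim holds because $\|J(u_i-u_*)\|$ cannot decrease geometrically and remain above $\nu$. □

## 6 Lower bounds

The condition $a<1$ is necessary for any method, since $F\equiv0$ satisfies the inequality in (R) with $a=1$ for every $u_*$. We now examine the rate and the cost for $0<a<1$.

Let $\mathcal F(n,a,\kappa)$ be the class of maps satisfying (R) on all of $\mathbb R^n$, with $\|J\|\le1$ and $\|J^{-1}\|\le\kappa$. A deterministic method is given $u_0$, $a$ and $\kappa$. It evaluates $F$ at no more than $N$ adaptively chosen points, which we may assume distinct, and returns a point $\hat u$. As in [NY83], we construct the answers while the method runs. At all other points we set $F(w)=J(w-u_*)$.

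**Proposition 6.1** *For every deterministic method there is $F\in\mathcal F(n,a,1)$, with $J=I$ and $\|u_0-u_*\|\le1$, such that $\|\hat u-u_*\|\ge(a/3)^N$. If $N<n$, the bound can be replaced by $a^N$.*

**Proof.** We maintain a closed ball of possible roots, with center $z$ and radius $\rho$, initially $u_0$ and $1$. For an evaluation at $w$, write $z-w=\alpha v$ with $\alpha\ge0$ and $\|v\|=1$. We answer $w-z'$, where $z'=z+2\rho v/3$, and keep the ball of center $z'$ and radius $a\rho/3$. This ball lies in the previous one. Its points satisfy $\|w-u_*\|\ge\rho/3$, so the error $\|u_*-z'\|$ is at most $a\|w-u_*\|$.

If $N<n$, we maintain instead a sphere of center $z$ and radius $\rho$ in an affine subspace $z+V$, initially $\mathbb R^n$. Write the projection of $z-w$ on $V$ as $\alpha v$, with $\alpha\ge0$ and $v$ a unit vector of $V$. We answer $w-z'$, where $z'=z+\rho\sqrt{1-a^2}\,v$. We keep the sphere of center $z'$ and radius $a\rho$ in $z'+(V\cap v^\perp)$. It lies in the previous sphere and its points satisfy $\|w-u_*\|\ge\rho$, so the answer is again admissible.

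In both cases the final set contains two antipodal points. One of them is at a distance from $\hat u$ at least equal to the radius. □

For $J=I$, the constant (13) does not depend on $n$. Proposition 6.1 shows that no deterministic method has such a bound with a factor less than $a$.

With exact products, order $n$ products may already be needed [DEM26], and $n+1$ evaluations determine an affine map. Relative errors bring an additional factor $\ln\kappa$.

**Proposition 6.2** *Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $\kappa\ge500/a^2$. If a deterministic method ensures $\|J(\hat u-u_*)\|<\|J(u_0-u_*)\|$ on $\mathcal F(n,a,\kappa)$ whenever $u_*\ne u_0$, then*

$$N\ge\frac{m^2\ln(a^2\kappa/500)}{m\ln(9/a)+\ln(6\ln\kappa)}. \tag{14}$$

**Proof.** We take $u_0=0$ and $n=2m$. For odd $n$, we add a coordinate on which $F$ is the identity. Put $\xi=a/2$ and $\tau=36/\kappa$, and let $e_1,\dots,e_m$ be the canonical basis of $\mathbb R^m$. For $u=(x,y)\in\mathbb R^m\times\mathbb R^m$, consider

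$$J(u-u_*)=(x-Ty,\ \tau Uy-e_m), \tag{15}$$

where $\|T\|\le4$ and $U$ is orthogonal. Then $\|J\|\le6$ and $\|J^{-1}\|\le6/\tau$, so dividing $F$ and $J$ by $6$ gives the required normalization. We first fix $T$ and construct $U$ during the run.

- *Rounding the first component.* Let $w=x-Ty$. We choose $\hat w$ such that

$$\|\hat w-w\|\le\xi\max(\|w\|,\tau\|y\|). \tag{16}$$

If $y=0$ or $\|x\|>(4+4/\xi)\|y\|$, the choice $\hat w=x$ works. Otherwise $\|w\|/\|y\|\le8/\xi$. Let $l\ge0$ be the least integer with $\|w\|/\|y\|\le2^l\tau$. We round $w/\|y\|$ to a fixed net of mesh $\xi2^{l-1}\tau$ in the ball of radius $2^l\tau$, and multiply by $\|y\|$. By the usual volume bound, such a net needs at most $(1+4/\xi)^m\le(9/a)^m$ points. There are at most $\log_2(2\kappa/a)\le3\ln\kappa$ values of $l$.

- *The answers.* We maintain a subspace $D\subset\mathbb R^m$, initially zero. The map $U$ sends its successive Gram-Schmidt vectors to $e_1,e_2,\dots$ We call an evaluation *deep* if $y\ne0$ and $\|w\|\le\tau\|y\|/\xi$.

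If the evaluation is not deep, we answer $(\hat w,-e_m)$. For every orthogonal $U$, the squared error is at most $2\xi^2\|w\|^2$, which is admissible.

If it is deep and $\operatorname{dist}(y,D)>\xi\|y\|$, we first add $y$ to $D$. If $D$ then has dimension $m$, we abandon the construction. In all other deep cases we answer $(\hat w,\tau Uy_D-e_m)$, where $y_D$ is the projection of $y$ on $D$. For every orthogonal extension of $U$, the squared error is at most $\xi^2\|w\|^2+2\xi^2\tau^2\|y\|^2$. Since $U(D)\perp e_m$, the squared norm of (15) is at least $\|w\|^2+(1-\xi^2)\tau^2\|y\|^2$. As $2\xi^2/(1-\xi^2)\le a^2$, the answer is admissible.

- *Choice of $T$.* Let $T$ have independent centered Gaussian entries of variance $1/m$. Then $\mathbb E\|T\|\le2$ [Ver18, Theorem 7.3.1], so $\|T\|\le4$ with probability at least $1/2$. For such $T$, the run is determined by the successive net points and by which evaluations are deep. Hence there are at most $(6(9/a)^m\ln\kappa)^N$ different runs.

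Fix an abandoned run. It prescribes $m$ pairs $(x,y)$ with $\|x-Ty\|\le\tau\|y\|/\xi$, each $y$ being at distance more than $\xi\|y\|$ from the span of the previous ones. Let $v_1,\dots,v_m$ be the corresponding Gram-Schmidt vectors. The vectors $Tv_j$ are independent. Given $Tv_1,\dots,Tv_{j-1}$, the $j$-th condition confines $Tv_j$ to a ball of radius $\tau/\xi^2$.

The density of $Tv_j$ is at most $(m/2\pi)^{m/2}$, and the volume of the unit ball is at most $(2\pi\mathrm e/m)^{m/2}$. Thus this run has probability at most

$$(\sqrt{\mathrm e}\,\tau/\xi^2)^{m^2}\le\big(250/(a^2\kappa)\big)^{m^2}.$$

If (14) fails, the abandoned runs have total probability less than $2^{-m^2}\le1/2$. So there is a matrix $T$ with $\|T\|\le4$ whose run is not abandoned.

- *Choice of $U$.* For this $T$, extend $U$ to an orthogonal matrix $U_+$, and put $U_-=(I-2e_me_m^t)U_+$. Both agree with $U$ on $D$, hence with all the answers. At the output $\hat u=(x,y)$, the last component of (15) is $\pm\tau e_m^tU_+y-1$. For one of the two signs its modulus is at least $1=\|J(u_0-u_*)\|$, which is a contradiction. □

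**Corollary 6.1** *Fix $a\in(0,1)$. Let $\kappa\ge(500/a^2)^2$, $n\ge\max(2,\ln\ln\kappa)$ and $0<\theta\le1/2$. The least number of evaluations with which a deterministic method ensures $\|J(\hat u-u_*)\|\le\theta\|J(u_0-u_*)\|$ on $\mathcal F(n,a,\kappa)$ is*

$$\Theta\big(n\ln\kappa+\ln(1/\theta)\big),$$

*with constants depending only on $a$. One step of Newton-dilated-GMRES achieves the upper bound, which holds for all $n\ge1$ and $\kappa\ge2$.*

**Proof.** Under these assumptions, the right-hand side of (14) is at least a constant times $n\ln\kappa$. Proposition 6.1 gives $N\ge\ln(1/\theta)/\ln(3/a)$. Together they give the lower bound.

For the upper bound we may assume $F_0\ne0$. Apply Theorem 5.1 with $\beta=\kappa$, $\mu=(1+a)/2$, $\theta_0=\theta/2$ and $\eta=\kappa\|F_0\|/(1-a)$. Choose $\sigma\ge\eta$ so large that $b\le(a+\mu)/2$. Since $\|J-I\|_F^2\le4n$, we get $\Gamma=O(n)$ and $\ln C=O(n\ln\kappa)$. □

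## 7 Conclusion

In this paper, we have shown that local convergence of a Jacobian-free Newton-GMRES method does not need a Lipschitz Jacobian, vanishing increments, or errors smaller than the least singular value. After a modification of the inner solver, it is enough that $F$ differs from a non-singular linear map of $u-u_*$ by a relative error bounded below one. This threshold is optimal. Ill-conditioning does not restrict the admissible error, but it adds a term $n\ln\kappa$ to the cost, which deterministic methods cannot avoid in the range of Corollary 6.1.

The algorithm needs an upper bound $\mu<1$ on $a$, and its storage grows with the inner iterations. Our analysis covers errors in the values of $F$ but not rounding in the linear algebra, which remains to be studied because $P_k$ becomes ill-conditioned.
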